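\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[most]{tcolorbox}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\tcbset{colback=gray!10!white,colframe=black,boxrule=0.5pt}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem*{remark*}{Remark}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Scal}{\operatorname{Scal}}
\newcommand{\Ric}{\operatorname{Ric}}
\newcommand{\Rm}{\operatorname{Rm}}
\newcommand{\Ext}{\mathrm{Ext}}
\newcommand{\viol}{\operatorname{viol}}
\newcommand{\RR}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cW}{\mathcal W}
\newcommand{\cU}{\mathcal U}

\title{Curvature and Pseudo-Finiteness\\ under Approximate Distance Queries}
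\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the reconstruction game of Moran and Nesterova, a hidden point is located from noisy distances to adaptively chosen query points. In a convex Euclidean body of dimension at least two, and for small noise, no finite number of queries attains the limiting error: the space is not pseudo-finite. Every Riemannian manifold is almost Euclidean at the scale of the noise, so we ask whether the same holds there. We show that it typically does not. For an open and dense set of metrics on any closed manifold of dimension at least two, and every small additive noise level $\delta$, the limiting error is attained exactly. This takes $\Theta(\log\log(1/\delta))$ queries, and any amount of multiplicative noise makes it impossible. For real-analytic metrics and small noise we characterize pseudo-finiteness completely, in terms of how the extremal simplices of the manifold can move. We also show that the first correction to the Euclidean limiting error is given by the maximum of the scalar curvature.
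\end{abstract}

\section{Introduction}

The \emph{reconstruction game} \cite{MN} is played in a metric space $(X,\dist)$ with two noise parameters $\epsilon,\delta\ge0$. A reconstructor names points $q_1,\dots,q_T$ one at a time, and a responder answers each with a number $\hat d_t$. A point $x$ is \emph{feasible} if, for all $t$,
\[
\hat d_t\le(1+\epsilon)\dist(q_t,x)+\delta
\qquad\text{and}\qquad
\dist(q_t,x)\le(1+\epsilon)\hat d_t+\delta .
\]
The responder must keep the set $\Phi$ of feasible points nonempty. The reconstructor then guesses a point of $X$, and its error is the supremum of the distances from the guess to the points of $\Phi$.

Moran and Nesterova call a space \emph{pseudo-finite} if some finite number of queries is as good as any larger number. They prove that for small $\delta>0$, a bounded convex Euclidean set of positive dimension is pseudo-finite only when it is an interval and $\epsilon=0$. Their responder works inside a ball of radius $O(\delta)$. This suggests that the obstruction is local and depends only on the dimension. On the other hand, one of the motivating applications is navigation, which takes place on a curved surface. We therefore ask:
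\begin{quote}
\emph{For small noise, which closed Riemannian manifolds are pseudo-finite?}
\end{quote}
We give two answers.

\paragraph{Generic manifolds (Theorem~\ref{thm:generic}).}
Under additive noise, a generic manifold of any dimension is pseudo-finite, and we determine the order of the number of queries needed. The Euclidean responder relies on being able to rotate a simplex at no cost. An arbitrarily small perturbation of the metric can take this freedom away.

\paragraph{Analytic manifolds (Theorem~\ref{thm:analytic}).}
For analytic metrics we identify exactly the freedom that the responder needs. It is a one-parameter family of extremal simplices in which no edge slides toward or away from a fixed point.

\subsection{Problem Setup and Main Results}

Reconstructors are deterministic. Write $\OPT_X(T,\epsilon,\delta)$ for the infimum of the errors that can be guaranteed with $T$ queries, and $\OPT_X(\epsilon,\delta)$ for its limit as $T\to\infty$. The space is \emph{$(\epsilon,\delta)$-pseudo-finite} if the two agree for some $T$. The \emph{Chebyshev radius} of a set is the infimum of the radii of the balls containing it. We use the following result \cite[Theorem~2]{MN}: if $X$ is compact, then $\OPT_X(\epsilon,\delta)$ is the supremum of the Chebyshev radii of the subsets of diameter at most
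\[
D:=(2+\epsilon)\delta .
\]

Throughout, $M$ is a closed connected smooth Riemannian manifold of dimension $n\ge2$, with its geodesic distance. ``For small $D$'' means for all $0<D\le D_0$, where $D_0$ depends only on $M$. A \emph{simplex} is a tuple $x=(x_0,\dots,x_n)\in M^{n+1}$. It is \emph{equilateral} if all its edges have length $D$. It is \emph{extremal} if it is equilateral and has the largest Chebyshev radius among equilateral simplices. We fix a regular simplex $w=(w_0,\dots,w_n)$ in $\RR^n$ with unit edges and center $0$. Its radius is Jung's constant $J=\sqrt{n/(2n+2)}$.

\subsection{Optimal Reconstruction Distance}

We first compute the limit that the reconstructor is trying to reach.

\begin{tcolorbox}[title=Limiting Error via Scalar Curvature]
\begin{theorem}\label{thm:value}
For small $D$, the error $\OPT_M(\epsilon,\delta)$ equals the radius of an extremal simplex, and
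\[
\OPT_M(\epsilon,\delta)=JD\left(1+\frac{\max_M\Scal}{24\,n(n+1)}\,D^2+O(D^3)\right).
\]
\end{theorem}
\end{tcolorbox}

The scalar curvature thus selects the location of an extremal simplex. Its orientation is selected by a higher-order term. For $p\in M$ define a cubic form on $T_pM$ by
\[
Q_p(v)=\begin{cases}(\nabla_v\Ric)(v,v),&n\ge3,\\ \nabla^3K(v,v,v),&n=2,\end{cases}
\]
where $K$ is the Gaussian curvature. For an orthonormal frame $u\colon\RR^n\to T_pM$, put $P(u)=\sum_iQ_p(uw_i)$.

\begin{definition}[Nondegenerate metrics]\label{def:nondeg}
The metric is \emph{nondegenerate} if, at every global maximum $p$ of $\Scal$, (i) the Hessian of $\Scal$ is negative definite, and (ii) the restriction of $P$ to the frames at $p$ has negative definite Hessian at each of its global maxima.
\end{definition}

\subsection{Excess Reconstruction Error}

Let $T_M(\delta)\le\infty$ be the least $T$ with $\OPT_M(T,0,\delta)=\OPT_M(0,\delta)$.

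\begin{tcolorbox}[title=Pseudo-Finiteness of Generic Manifolds]
\begin{theorem}\label{thm:generic}
The nondegenerate metrics on $M$ form an open dense set in the $C^\infty$ topology. For each of them and for small $D$, the space $M$ is $(\epsilon,\delta)$-pseudo-finite if and only if $\epsilon=0$. Moreover,
\[
T_M(\delta)=\Theta\bigl(\log\log(1/\delta)\bigr)\qquad(\delta\to0).
\]
\end{theorem}
\end{tcolorbox}

For a nondegenerate metric there are only finitely many extremal simplices. In general they may come in families, and the answer depends on how they move. Say that $q\in M$ is \emph{aligned} with the ordered pair $(i,j)$ of an equilateral simplex $x$ if
\[
\dist(q,x_i)-\dist(q,x_j)=D .
\]
This means that a shortest path from $x_i$ to $q$ passes through $x_j$. Under additive noise, only one answer to such a query keeps the whole simplex feasible.

\begin{definition}[Concealed motions]
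A \emph{motion} is a $C^1$ curve $x(t)$ of extremal simplices, defined on an open interval, whose derivative never vanishes. It is \emph{concealed} if, whenever a point $q$ is aligned with a pair $(i,j)$ of $x(t)$ throughout a subinterval, $\dist(q,x_i(t))$ is constant on that subinterval.
\end{definition}

\begin{tcolorbox}[title=Pseudo-Finiteness of Analytic Manifolds]
\begin{theorem}\label{thm:analytic}
Let $M$ and its metric be real-analytic. For small $D$, the space $M$ is $(\epsilon,\delta)$-pseudo-finite if and only if $\epsilon=0$ and there is no concealed motion.
\end{theorem}
\end{tcolorbox}

The criterion also explains the exceptional case in \cite{MN}. A segment on a line can only slide along itself, and this motion is not concealed.

\begin{remark*}
All of our lower bounds hold for every smooth metric and small $D$. That is, $T_M(\delta)=\Omega(\log\log(1/\delta))$, and either $\epsilon>0$ or a concealed motion rules out pseudo-finiteness. We do not characterize the degenerate metrics that are smooth but not analytic, and we do not treat large noise.
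\end{remark*}

\paragraph{Organization.}
Sections~\ref{sec:examples}--\ref{sec:related} contain examples, an outline of the arguments, and related work. Section~\ref{sec:basic} sets up the local geometry, and Section~\ref{sec:value} proves Theorem~\ref{thm:value}. Section~\ref{sec:calculus} develops the reconstructor's basic moves. Theorems~\ref{thm:generic} and~\ref{thm:analytic} are proved in Sections~\ref{sec:generic} and~\ref{sec:analytic}. The appendix shows that nondegeneracy is generic and verifies the examples.

\section{Examples}\label{sec:examples}

Proofs for this section are in Appendix~\ref{app:examples}. With enough symmetry, the Euclidean conclusion persists.

\begin{example}[Homogeneous manifolds]\label{ex:hom}
A closed homogeneous manifold of dimension at least two, such as a round sphere or a flat torus, is not $(\epsilon,\delta)$-pseudo-finite for small $D$.
\end{example}

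A small perturbation can reverse it.

\begin{example}[An almost flat torus]\label{ex:torus}
On $(\RR/2\pi\mathbb Z)^2$, let $\psi$ solve $-\Delta\psi=\cos x+\cos y+\frac1{10}\sin^3x$. For every small $t>0$, the metric $e^{2t\psi}(dx^2+dy^2)$ is nondegenerate. It is therefore $(0,\delta)$-pseudo-finite for all small $\delta$.
\end{example}

One might now guess that any continuous symmetry rules out pseudo-finiteness. This is false, which is why Theorem~\ref{thm:analytic} needs the notion of concealment.

\begin{example}[An exceptional noise level]\label{ex:rev}
There is an analytic, rotationally symmetric torus that is $(0,\delta)$-pseudo-finite for some $\delta$ in the range of Theorem~\ref{thm:analytic}, but is not $(0,\delta)$-pseudo-finite for any sufficiently small $\delta>0$.
\end{example}

\section{Technical Overview}

Rescale distances so that $D=1$, and let $r_*$ be the limiting error. Theorem~\ref{thm:value} follows by parametrizing the equilateral simplices by frames and expanding their radius in $D$. We outline the other two proofs for $\epsilon=0$.

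\subsection{Proof of Theorem~\ref{thm:generic}}

\paragraph{Upper Bound.}
Following \cite{FMN}, call a feasible simplex of radius at least $r_*$ a \emph{witness}. After some initial queries, the witnesses form a cluster of small diameter $b$. A bounded number of further queries replaces $b$ by $O(b^2)$ and puts every remaining witness within $O(b^2)$ of an equilateral simplex.

Suppose that an equilateral simplex at distance $\theta$ from the extremal ones has radius at most $r_*-\gamma\theta^2$. Then the witnesses at distance $\theta$ disappear once $b^2\ll\gamma\theta^2$. This does not bound the length of the game, because the responder may choose $\theta$ as small as it likes.

The additional step, which we call \emph{anchoring}, is to query the vertices of the extremal simplices. If the answers keep one witness within $\theta$ of an extremal simplex, they force every witness to be within $O(\theta)$ of it. So $b=O(\theta)$, however small $\theta$ is. The number of squarings still needed is then $O(\log\log(1/\gamma))$, independently of $\theta$.

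\paragraph{Lower Bound.}
The rescaled radius varies by only $O(D^2)$ over all equilateral simplices. The responder can therefore rotate a simplex as in \cite{MN} until the neighborhood that it protects has shrunk to size $O(D^2)$.

\subsection{Proof of Theorem~\ref{thm:analytic}}

Along a concealed motion, every query can be answered so that a subinterval of the motion survives, together with slightly larger simplices. A compactness argument makes the resulting excess error uniform over all reconstructors.

If no motion is concealed, aligned queries provide local coordinates on the set of extremal simplices, outside a subset of smaller dimension. The reconstructor reads these coordinates and anchors at the simplex they indicate. The coordinates may degenerate near the exceptional subset, but only polynomially. By induction on the dimension, $b$ can first be made smaller than any fixed power of the distance to that subset.

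\section{Related Work}\label{sec:related}

\paragraph{The Responder's Perspective.}
The study of reconstruction from noisy answers in privacy goes back to Dinur and Nissim \cite{DN}. The metric game, the notion of pseudo-finiteness, and the strategy of protecting a shrinking neighborhood of a moving simplex are due to Moran and Nesterova \cite{MN}. Section~\ref{sec:lower} adapts that strategy. To handle cut loci, we replace their Euclidean computation by the no-crossing argument familiar from Monge's transport problem.

\paragraph{The Reconstructor's Perspective.}
The closest work is that of Filmus, Moran and Nesterova \cite{FMN} on linear queries in $\RR^n$. They introduce witnesses, prove a robust Jung theorem, and square the excess error by querying edge directions. Our Lemmas~\ref{lem:local}, \ref{lem:cluster} and~\ref{lem:square} are Riemannian counterparts of these steps. In their setting, for $n\ge2$, the excess error decays doubly exponentially and never vanishes. Our concern is when it becomes exactly zero. Our opening move is a local form of the observation of Katz and Katz \cite{KK} that finitely many distance functions embed a closed manifold almost isometrically.

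\paragraph{Jung's Theorem in Curved Spaces.}
Dekster \cite{Dek} and Lang and Schroeder \cite{LS} extend Jung's theorem \cite{Jung} under an upper curvature bound, which for manifolds is a bound on sectional curvature. Veronelli \cite{Ver} recovers the scalar curvature from the largest average distance among $n+1$ points of a small ball. The leading term in Theorem~\ref{thm:value} comes from the same averaging of curvature over a regular simplex. We also need the first term that depends on the orientation.

\section{General notation and basic facts}\label{sec:basic}

From now on we use the rescaled distance $d=\dist/D$. Diameters, balls and the Chebyshev radius $r$ refer to $d$. For simplices put $\rho(x,y)=\max_id(x_i,y_i)$. Extend $\rho$ to sets by taking infima, and let $\bar\rho=\min\{1,\rho\}$. The function $r$ is $1$-Lipschitz with respect to $\rho$. Let $\cE$ be the set of equilateral simplices, $r_*=\max_\cE r$, and $\Ext\subseteq\cE$ the set of maximizers.

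Let $\cF$ be the compact manifold of orthonormal frames of the original metric. A frame $u$ at $p$ gives a \emph{chart} $\chi_u(\xi)=\exp_p(Du\xi)$, $|\xi|\le20$. Since $\dist^2$ is smooth near the diagonal, $d(\chi_u(\xi),\chi_u(\xi'))^2$ is smooth in $(u,D,\xi,\xi')$ up to $D=0$, where it equals $|\xi-\xi'|^2$. So in charts $d^2$ tends to the squared Euclidean distance, with all derivatives and uniformly in $u$. In particular, the functions $d(\cdot,z)^2$ are convex in charts for small $D$.

\begin{lemma}\label{lem:helly}
For small $D$, every nonempty compact set $\Phi$ of diameter at most $2$ contains the vertices of a simplex of radius $r(\Phi)$.
\end{lemma}

\begin{proof}
Use a chart centered in $\Phi$, and let $c$ be the center of a smallest enclosing ball. By minimality, $0$ is in the convex hull of the gradients at $c$ of the functions $d(\cdot,z)^2$, where $z$ ranges over the farthest points of $\Phi$. By Carath\'eodory's theorem, $n+1$ such points suffice, with repetitions allowed. By convexity, $c$ is an optimal center for them within the chart. Centers outside the chart are worse.
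\end{proof}

\paragraph{The radius near a regular simplex.}
Let $x$ be close to $w$ in a chart. By the implicit function theorem, the equations $d(c,x_i)=t$ determine $(c,t)$ near $(0,J)$ smoothly. The gradients at $c$ still have $0$ in their convex hull, so $t=r(x)$. Thus $r$ is smooth in $(u,D,x)$. At $D=0$ and $x=w$, its differential is
\begin{equation}\label{eq:dr}
h\longmapsto\frac1{n+1}\sum_i\frac{\langle w_i,h_i\rangle}J=\mu\sum_{i\ne j}\langle w_i-w_j,h_i\rangle,
\qquad \mu=\frac1{(n+1)^2J}.
\end{equation}
This is $\mu$ times the sum of the differentials of the edge lengths.

\paragraph{Parametrization by frames.}
For a symmetric matrix $A$, consider the edge lengths of the simplex $(\chi_u(Aw_i))_i$. At $D=0$ this map is a local diffeomorphism at $A=I$, because a quadratic form is determined by its $\binom{n+1}2$ values on the vectors $w_i-w_j$. So for each vector $\ell$ near $\mathbf1$, a unique $A$ near $I$ gives edge lengths $\ell$, and $A$ is smooth in $(u,\ell,D)$. Call the resulting simplex $x(u,\ell)$.

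Every simplex $y$ with edge lengths near $\mathbf1$ has this form. Indeed, let $p$ minimize $\sum_id(\cdot,y_i)^2$. The vectors $\exp_p^{-1}(y_i)/D$ sum to zero, so they are the images of the $w_i$ under a linear map. This map is almost an isometry, and we take its polar decomposition $uA$.

Put $x(u)=x(u,\mathbf1)$ and $R(u,D)=r(x(u))$. Then $u\mapsto x(u)$ maps $\cF$ onto $\cE$, the function $R$ is smooth up to $D=0$, and $R(u,0)=J$.

\begin{lemma}\label{lem:local}
There are $\eta\in(0,\frac1{10})$ and $C\ge1$, depending only on $n$, such that the following holds for small $D$. Let all edges of $x$ be within $\eta$ of $1$, and let $a\ge0$.
\begin{enumerate}
\item[(a)] If $r(x)\ge r_*$ and all edges of $x$ are at most $1+a$, then $\rho(x,\cE)\le Ca$.
\item[(b)] If $\rho(x,y)\le2\eta$, $r(y)\ge r(x)-a$, and $d(y_i,x_j)\le d(x_i,x_j)+a$ for all $i\ne j$, then $\rho(x,y)\le Ca$.
\end{enumerate}
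\end{lemma}

\begin{proof}
Write $x=x(u,\ell)$.

(a) By \eqref{eq:dr}, the partial derivatives of $r(x(u,\ell))$ in $\ell$ lie in $[\mu/2,2\mu]$ when $\eta$ and $D$ are small. Hence
\[
0\le r(x)-r(x(u))\le\sum_{i<j}\Bigl(2\mu(\ell_{ij}-1)_+-\frac\mu2(1-\ell_{ij})_+\Bigr).
\]
So $|\ell-\mathbf1|=O(a)$, and $\rho(x,x(u))=O(a)$.

(b) In the chart $\chi_u$, write $y=x+h$ and $s_{ij}=\langle w_i-w_j,h_i\rangle$. Given $\zeta>0$, for small $\eta$ and $D$ the mean value theorem and the hypotheses yield
\[
s_{ij}\le a+\zeta|h|\quad(i\ne j),\qquad \mu\sum_{i\ne j}s_{ij}\ge-a-\zeta|h| .
\]
Together these give $|s_{ij}|=O_n(a+\zeta|h|)$. For each $i$ the vectors $w_i-w_j$, $j\ne i$, form a basis, so $|h|=O_n(a+\zeta|h|)$. Choose $\zeta$ small enough to absorb the last term.
\end{proof}

\begin{lemma}\label{lem:cluster}
For every $\eta'>0$ there is $\kappa\in(0,1)$ such that the following holds for all sufficiently small $D$. If $x$ and $y$ have radius at least $r_*$ and lie in a common set of diameter at most $1+\kappa$, then the edges of $x$ are within $\eta'$ of $1$, and some relabeling of $y$ is within $\eta'$ of $x$.
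\end{lemma}

\begin{proof}
Otherwise let $\kappa,D\to0$ and pass to a limit in charts. We obtain Euclidean simplices $x,y$ of radius at least $J$ whose union has diameter at most $1$. Jung's theorem says that a compact subset of $\RR^n$ of diameter at most $1$ has radius at most $J$, with equality only if it contains a regular unit simplex. So $x$ and $y$ are regular unit simplices. Their union also has radius $J$, so they have the same center, say $0$.

Now $|y_k-x_j|\le1$ gives $\langle y_k,x_j\rangle\ge J^2-\frac12=-J^2/n$ for all $j$. These inequalities define the convex hull of $x$. Since $|y_k|=J$, the point $y_k$ is a vertex of $x$. Thus $y$ is a relabeling of $x$, a contradiction.
\end{proof}

\section{Proof of Theorem~\ref{thm:value}}\label{sec:value}

Let $\Phi$ be compact, with diameter at most $1$ and radius at least $r_*$. The simplex given by Lemma~\ref{lem:helly} is equilateral, by Lemma~\ref{lem:cluster} and Lemma~\ref{lem:local}(a) with $a=0$. Hence $r(\Phi)=r_*$, and the formula of \cite{MN} gives $\OPT_M(\epsilon,\delta)=Dr_*$. The rest of the theorem follows by maximizing the next expansion over $u$.

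\begin{proposition}\label{prop:expand}
Put $m=1$ if $n\ge3$, and $m=3$ if $n=2$. For a frame $u$ at $p$,
\[
R(u,D)=J\Bigl(1+D^2\bigl(\sigma_D(p)+D^mP_D(u)\bigr)\Bigr),
\]
where $\sigma_D(p)$ and $P_D(u)$ are smooth in all variables up to $D=0$. Here $\sigma_0=\Scal/(24n(n+1))$, and $P_0$ is a positive multiple of $P$. If $n=2$, then $\sigma_D=\sigma_0+O(D^2)$.
\end{proposition}

\begin{proof}
Identify $T_pM$ with $\RR^n$ by $u$. In the chart $\chi_u$, the rescaled metric is $I+\sum_{k=2}^5D^kh_k+O(D^6)$. The tensor $h_k$ is homogeneous of degree $k$ in $\xi$, and it vanishes on radial directions by Gauss's lemma. The standard expansion in normal coordinates (see \cite{LP}) gives
\[
h_2(\tau,\tau)=-\tfrac13\Rm(\xi,\tau,\tau,\xi),\qquad
h_3(\tau,\tau)=-\tfrac16(\nabla_\xi\Rm)(\xi,\tau,\tau,\xi).
\]

For a small polynomial tensor $h$ of degree at most $5$, let $\Psi(h)$ be the radius, in the metric $I+h$, of the unit equilateral simplex $(Aw_i)_i$ with $A$ symmetric and near $I$. As in Section~\ref{sec:basic}, $\Psi$ is smooth in the coefficients of $h$. Changing the metric by $O(D^6)$ changes distances, and hence $A$ and the radius, by $O(D^6)$. So $R=\Psi(\sum_kD^kh_k)+O(D^6)$.

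We compute the derivative of $\Psi$ at $0$ along a tensor $h$ that vanishes on radial directions. To first order, the distances from $0$ to the $w_i$ do not change. An edge with unit direction $\tau$ grows by half the mean of $h(\tau,\tau)$ along it, and $A$ cancels this growth. By \eqref{eq:dr} and $\mu\binom{n+1}2=J$, the derivative is $J\Lambda(h)$, where
\[
\Lambda(h)=-\tfrac12\bigl(\text{the mean of $h(\tau,\tau)$ over the edges of $w$}\bigr).
\]
Thus $R/J=1+\sum_{k=2}^5a_kD^k+O(D^6)$, where, for a fixed symmetric bilinear form $\Gamma$,
\[
a_2=\Lambda(h_2),\quad a_3=\Lambda(h_3),\quad a_4=\Lambda(h_4)+\Gamma(h_2,h_2),\quad a_5=\Lambda(h_5)+2\Gamma(h_2,h_3).
\]
Along the edge $ij$ we have $\xi\wedge\tau=\pm w_i\wedge w_j$. Using $\sum_jw_jw_j^{\top}=\frac12I$, we get
\begin{align*}
a_2&=\frac{\sum_{i,j}\Rm(w_i,w_j,w_j,w_i)}{6n(n+1)}=\frac{\Scal(p)}{24n(n+1)},\\
a_3&=\frac{\sum_{i,j}(\nabla_{w_i}\Rm)(w_i,w_j,w_j,w_i)}{12n(n+1)}=\frac{\sum_i(\nabla_{w_i}\Ric)(w_i,w_i)}{24n(n+1)}.
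\end{align*}
Since $R$ is smooth, Taylor's theorem finishes the case $n\ge3$.

Let $n=2$. Then $a_3=0$, because $\Ric$ is $K$ times the metric and $\sum_iw_i=0$. In geodesic polar coordinates the metric is $ds^2+f^2d\vartheta^2$, with $f_{ss}=-Kf$. Solving by power series gives $h_k=G_{k-2}(\xi)\,(\xi\wedge d\xi)^2$, where $G_j$ is a form of degree $j$ and
\[
G_3(\xi)=-\tfrac1{90}Q_p(\xi)+|\xi|^2\cdot(\text{a linear form}).
\]
As the frame rotates, $h_2$ is constant, and the coefficients of $h_k$ are trigonometric polynomials of degree at most $k-2$ in the angle. So $a_4$ and $a_5-\Lambda(h_5)$ have degree at most $2$ in the angle. Both are invariant under the symmetries of $w$, which include a rotation by $2\pi/3$ and a reflection. Hence they depend only on $p$, and we include them in $\sigma_D$.

Finally, $(\xi\wedge\tau)^2=\frac1{12}$ on the edges of $w$, and a cubic form $G$ has mean $\frac1{12}\sum_iG(w_i)$ over these edges. Therefore $\Lambda(h_5)=-\frac1{288}\sum_iG_3(w_i)=P(u)/25920$.
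\end{proof}

\section{Witness calculus}\label{sec:calculus}

In this section $\epsilon=0$, so the rescaled noise is $\frac12$. If $q$ has been queried, then
\begin{equation}\label{eq:feas}
d(q,s)-d(q,t)\le1\qquad\text{for all }s,t\in\Phi .
\end{equation}
Say that the reconstructor \emph{wins} when $r(\Phi)\le r_*$. It can then attain the limiting error by guessing a Chebyshev center of $\Phi$.

\begin{lemma}[Opening]\label{lem:open}
For every $\kappa>0$ there is a finite set of queries, independent of $D$, that ensures $\diam\Phi\le1+\kappa$ for all sufficiently small $D$.
\end{lemma}

\begin{proof}
We use the original metric. Let $\iota$ be a quarter of the injectivity radius, and query a $\beta$-net, where $\beta,D\le\iota/10$. Let $s\ne t$ be feasible. A net point near $t$ shows that $\dist(s,t)\le D+2\beta$.

Extend the geodesic from $s$ through $t$ by length $\iota$ to a point $q^*$, and let $q$ be a net point within $\beta$ of $q^*$. On the segment from $t$ to $s$, the gradient of $\dist(q^*,\cdot)$ is the unit tangent. The gradient of $\dist(q,\cdot)$ differs from it by at most $C_M\beta$, since $\dist$ is smooth on the pairs at distance between $\iota/2$ and $2\iota$. Hence
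\[
D\ge\dist(q,s)-\dist(q,t)\ge(1-C_M\beta)\dist(s,t).
\]
Take $\beta$ small.
\end{proof}

Let $\eta'\le\eta/2$ be a constant depending on $n$, to be fixed below. The reconstructor begins with Lemma~\ref{lem:open}, using the $\kappa$ of Lemma~\ref{lem:cluster}. A \emph{witness} is a simplex $y\in\Phi^{n+1}$ with $r(y)\ge r_*$. If at any time there is no witness, the reconstructor has won by Lemma~\ref{lem:helly}. We assume below that this does not happen.

Fix one witness after the opening. At each later time, let $\cW$ be the set of witnesses within $\eta'$ of that simplex, and let $b\le2\eta'$ be the $\rho$-diameter of $\cW$. The set $\cW$ is compact, is known to the reconstructor, and only shrinks. Every witness is a relabeling of a member of $\cW$. Note that an inequality $b\le L\bar\rho(\cW,Z)^k$, once true, remains true after further queries.

\begin{lemma}[Squaring]\label{lem:square}
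There is $C_1=C_1(n)\ge1$ such that $\binom{n+1}2$ queries make the diameter of $\cW$ at most $C_1b^2$ and put every remaining member of $\cW$ within $C_1b^2$ of $\cE$.
\end{lemma}

\begin{proof}
Pick $x\in\cW$. For each $i<j$, query the point $q$ at distance $1$ beyond $x_j$ on the geodesic from $x_i$ through $x_j$. The function
\[
(s,t)\longmapsto d(s,t)+d(q,t)-d(q,s)
\]
is nonnegative and vanishes at $(x_i,x_j)$. In a chart, its second derivatives are bounded by a constant when $s$ and $t$ are within $\eta$ of $x_i$ and $x_j$. So it is $O(b^2)$ when they are within $b$. By \eqref{eq:feas}, all remaining $y,y'\in\cW$ satisfy $d(y'_i,y_j)\le1+O(b^2)$ for $i\ne j$.

Taking $y'=y$, Lemma~\ref{lem:local}(a) gives $\rho(y,\cE)=O(b^2)$. Hence $d(y_i,y_j)\ge1-O(b^2)$ and $r(y')\ge r_*\ge r(y)-O(b^2)$. Lemma~\ref{lem:local}(b) now gives $\rho(y,y')=O(b^2)$.
\end{proof}

Fix $\eta'=\min\{\eta/2,1/(4C_1)\}$, so that $C_1b\le\frac12$ at all times.

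\begin{lemma}[Anchoring]\label{lem:anchor}
After the vertices of a simplex $v\in\cE$ have been queried, $b\le2C\bar\rho(\cW,v)$.
\end{lemma}

\begin{proof}
Let $\theta=\rho(\cW,v)$ be attained at $y$. If $\theta\ge\eta$, the claim follows from $b\le\eta$. Otherwise let $y'\in\cW$. Then $\rho(y',v)\le2\eta$ and $r(y')\ge r_*\ge r(v)$. By \eqref{eq:feas},
\[
d(y'_i,v_j)\le1+d(y_j,v_j)\le d(v_i,v_j)+\theta\qquad(i\ne j).
\]
Lemma~\ref{lem:local}(b) gives $\rho(y',v)\le C\theta$.
\end{proof}

\begin{lemma}[Finishing]\label{lem:finish}
Let $Z\subseteq\cE$ be nonempty, and suppose that $b\le L\bar\rho(\cW,Z)$ with $L\ge1$. Let $\gamma\in(0,1]$, and let $k\ge1$ be an integer. With $O_n(\log k+\log\log(16L/\gamma))$ further queries, the reconstructor can
\begin{enumerate}
\item[(a)] ensure that $b\le\gamma\bar\rho(\cW,Z)^k$;
\item[(b)] win, provided that $r_*-r(x)\ge\gamma\bar\rho(x,Z)^k$ for all $x\in\cE$.
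\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\theta=\bar\rho(\cW,Z)$. After $t$ squarings, where $2^t\ge k$, the diameter is at most
\[
(C_1b)^{2^t}\le(C_1L\theta)^k\,2^{k-2^t}.
\]
This is at most $\gamma\theta^k$ once $2^t\ge k\log_2(2C_1L)+\log_2(1/\gamma)$.

(b) Apply (a) with $\gamma2^{-k-1}/C_1$ in place of $\gamma$. Let $\theta=\bar\rho(\cW,Z)$ at that time, and square once more. Each remaining $y\in\cW$ has some $x\in\cE$ with $\rho(x,y)\le\frac\gamma2(\theta/2)^k\le\theta/2$. Then $\bar\rho(x,Z)\ge\theta/2$, so
\[
\gamma(\theta/2)^k\le r_*-r(x)\le r(y)-r(x)\le\tfrac\gamma2(\theta/2)^k .
\]
Thus $\theta=0$ and $y=x$. Every witness is therefore equilateral, and $r(\Phi)\le r_*$ by Lemma~\ref{lem:helly}.
\end{proof}

\section{Proof of Theorem~\ref{thm:generic}}\label{sec:generic}

Openness and density are proved in Appendix~\ref{app:generic}.

\subsection{Upper bound via anchoring}

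\begin{lemma}\label{lem:rigid}
Let the metric be nondegenerate. There is $c>0$ such that, for small $D$, some set $Z\subseteq\cE$ of at most $1/c$ simplices satisfies
\[
r_*-r(x)\ge cD^7\rho(x,Z)^2\qquad\text{for all }x\in\cE .
\]
\end{lemma}

\begin{proof}
Let $f=\sigma_D+D^mP_D$, as in Proposition~\ref{prop:expand}. Below, $c$ denotes positive constants independent of $D$. Around each of the finitely many global maxima $p_0$ of $\Scal$, fix a small closed coordinate ball $N$ on which $\sigma_0$ is strongly concave. Over the complement of these balls, $\max f-f\ge c$.

Write the frames over $N$ as pairs $(p,g)\in N\times O(n)$. For small $D$ and $t$, the function $p\mapsto\sigma_D(p)+tP_D(p,g)$ is strongly concave. It has an interior maximizer $p(g,D,t)$, smooth in all arguments. At $t=0$ its maximum does not depend on $g$. So the maximum can be written as $s(D)+tG(g,D,t)$ with $G$ smooth, and differentiation in $t$ gives $G(g,0,0)=P_0(p_0,g)$.

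The global maxima of this last function are nondegenerate. Put $t=D^m$. Then $G$ has exactly one critical point $g_l$ near each of them, and $\max G-G(g)\ge c\min_l|g-g_l|^2$. Therefore
\[
\max f-f(p,g)\ge c\,|p-p(g,D,t)|^2+cD^m\min_l|g-g_l|^2 .
\]
Let $V\subseteq\cF$ consist of the frames $(p(g_l,D,t),g_l)$, over all $p_0$ and $l$. Since $p(g,D,t)$ is uniformly Lipschitz in $g$, we get
\[
r_*-R(u,D)\ge cD^{m+2}\dist_\cF(u,V)^2
\]
for any fixed Riemannian metric on $\cF$. The map $u\mapsto x(u)$ is $O(1/D)$-Lipschitz for $\rho$, and $m\le3$. Take $Z=x(V)$.
\end{proof}

The reconstructor plays the opening and anchors at every member of $Z$. This takes $O_M(1)$ queries and gives $b\le2C\bar\rho(\cW,Z)$. By Lemma~\ref{lem:finish}(b), with $k=2$ and $\gamma=cD^7$, it wins after $O(\log\log(1/D))$ more queries.

\subsection{Lower bounds via rotations}\label{sec:lower}

Here the metric is arbitrary. For $i\ne j$, let $B_{ij}$ generate the unit-speed rotation of the plane spanned by $w_i$ and $w_j$.

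\begin{lemma}\label{lem:rotate}
There is $\alpha_0\in(0,\frac14]$ such that, for small $D$, all $u$, all $i\ne j$ and $0\le t\le\alpha_0$, the simplices $x^t=x(ue^{tB_{ij}})$ satisfy
\[
\rho(x^0,x^t)\le t,\qquad d(x_i^0,x_i^t)\ge t/2,\qquad d(x_i^0,x_j^t)+d(x_i^t,x_j^0)\le2-t^2/5 .
\]
\end{lemma}

\begin{proof}
In the chart $\chi_u$, the path $x^t$ tends smoothly and uniformly to $e^{tB_{ij}}w$ as $D\to0$. The first two claims follow because $\frac12<J<1$.

Let $H(s,t)=d(x_i^s,x_j^t)$, so that $H(t,t)=1$. At $D=0$ we have $H=2J\sin\frac{\phi\pm(t-s)}2$, where $\phi$ is the angle between $w_i$ and $w_j$, and so $\partial_s\partial_tH=H/4$. Hence $\partial_s\partial_tH\ge\frac15$ on $[0,\alpha_0]^2$ for small $\alpha_0$ and $D$. Integrating over $[0,t]^2$ gives the third claim.
\end{proof}

Let $N(x,\alpha)$ be the union of the closed $\alpha$-balls around the vertices of $x\in\cE$, where $\alpha\le\alpha_0$. Then
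\begin{equation}\label{eq:nbhd}
r(N(x,\alpha))\ge r(x)+\alpha .
\end{equation}
To see this, take any center and a farthest vertex. If their distance exceeds $2$, there is nothing to prove. Otherwise the geodesic between them stays minimizing when extended by $\alpha$. In both cases below, the responder keeps a set $N(x(u),\alpha)$ feasible.

\paragraph{Case $\epsilon=0$.}
Given a query $q$, let $f=d(q,\cdot)$. Fix an ordered pair $(i,j)$ and put $t=\alpha/2$. Since $f$ is $1$-Lipschitz,
\[
\bigl(f(x_i^0)-f(x_j^0)\bigr)+\bigl(f(x_i^t)-f(x_j^t)\bigr)\le d(x_i^0,x_j^t)+d(x_i^t,x_j^0)\le2-\alpha^2/20 .
\]
So some $x'\in\{x^0,x^t\}$ has $f(x'_i)-f(x'_j)\le1-\alpha^2/40$. Pass to the subset $N(x',\alpha^2/80)$. The values of $f$ on its $i$th ball exceed those on its $j$th ball by at most $1$. After doing this for all $n(n+1)$ ordered pairs, $f$ varies by at most $1$ on the remaining set, and the responder answers with the midpoint of its range.

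Start with $\alpha=\alpha_0$. By \eqref{eq:nbhd} and Proposition~\ref{prop:expand}, after $T$ queries
\[
r(\Phi)\ge r_*-O_M(D^2)+(\alpha_0/80)^{2^{n(n+1)T}} .
\]
Hence $T_M(\delta)\ge\frac1{n(n+1)}\log_2\log_2(1/\delta)-O_M(1)$.

\paragraph{Case $\epsilon>0$.}
Put $\nu=\frac{(1+\epsilon)^2-1}{(1+\epsilon)^2+1}$. Given $q$, let $x_i$ be a nearest vertex. The other vertices are at distance at least $\frac12$ from $q$. Apply Lemma~\ref{lem:rotate} with any $j\neq i$ and $t=\alpha/2$. Some $x'\in\{x^0,x^t\}$ has $s:=\min_kd(q,x'_k)\ge\alpha/8$.

Let $\beta=\nu\alpha/8$, and answer $(1+\epsilon)(s-\beta)+\frac1{2+\epsilon}$ in rescaled units. This is consistent with all distances in
\[
\bigl[s-\beta,\ (1+\epsilon)^2(s-\beta)+1\bigr]\supseteq[s-\beta,\ s+1+\beta],
\]
where the inclusion uses $\beta\le\nu s$. So the subset $N(x',\beta)$ remains feasible.

Start at a frame that maximizes $R(\cdot,D)$, with some $\alpha\le\alpha_0$. The rotation angles sum to at most $\alpha$. As $R$ is smooth and we started at a maximum, the final simplex has radius at least $r_*-O_M(\alpha^2)$. After $T$ queries,
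\[
r(\Phi)\ge r_*-O_M(\alpha^2)+(\nu/8)^T\alpha .
\]
Choose $\alpha$ to be a small multiple of $(\nu/8)^T$. The right side then exceeds $r_*$ and does not depend on the reconstructor. So $M$ is not $(\epsilon,\delta)$-pseudo-finite. \qed

\section{Proof of Theorem~\ref{thm:analytic}}\label{sec:analytic}

By Section~\ref{sec:lower}, we may assume that $\epsilon=0$.

\subsection{Lower bound via a concealed motion}

Let $x(t)$ be concealed. We work in the rescaled metric. Let $e_{ij}(t)$ be the gradient of $d(\cdot,x_j(t))$ at $x_i(t)$. For each $i$, these vectors form a basis of the tangent space. After relabeling and shrinking the interval, we may therefore assume that
\begin{equation}\label{eq:slide}
\langle x_0'(t),e_{01}(t)\rangle\ne0\qquad\text{for all }t .
\end{equation}
Define a vector $\xi_i(t)$ at $x_i(t)$ by $\langle\xi_0,e_{01}\rangle=n(n+1)$ and $\langle\xi_i,e_{ij}\rangle=-1$ for all $(i,j)\ne(0,1)$. Put $y_i(t,s)=\exp(s\xi_i(t))$. By \eqref{eq:dr}, the derivative of $r(y(t,s))$ at $s=0$ is $\mu+o(1)$ as $D\to0$, so it is positive for small $D$.

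Let $\cU$ be the family of open sets $U\subseteq M$ with the following property: for some nondegenerate compact interval $I$ and some $s_0>0$, the set $U$ contains $y_i(t,s)$ for all $i$, $t\in I$ and $0<s\le s_0$. Then $M\in\cU$, and $r(U)>r_*$ for all $U\in\cU$.

\begin{lemma}\label{lem:survive}
For all $U\in\cU$ and $q\in M$, there is an answer $\hat d$ such that
$U_q=\{z\in U:|d(q,z)-\hat d|<\frac12\}$ belongs to $\cU$.
\end{lemma}

\begin{proof}
For each ordered pair, the times at which $q$ is aligned with it form a closed set, whose boundary is nowhere dense. Shrink $I$ so that each pair is aligned either always or never. If no pair is aligned, the numbers $d(q,x_i(t))$ at a given time lie in an open interval of length $1$. Answer with its midpoint and shrink $I$ and $s_0$.

Suppose that $(i,j)$ is aligned. By concealment, $d(q,x_j(t))=a$ and $d(q,x_i(t))=a+1$ on $I$, for a constant $a$. Answer $a+\frac12$. Every vertex has distance in $[a,a+1]$ from $q$. Call it \emph{near} if the distance is $a$, and \emph{far} if it is $a+1$. By the choice of $I$, these types do not depend on $t$.

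The vertices $0$ and $1$ cannot be one near and one far. If they were, then $d(x_0(t'),x_1(t))\ge1$ for all $t,t'\in I$, with equality at $t'=t$. This contradicts \eqref{eq:slide}. Hence a far vertex $k$ has $\langle\xi_k,e_{kj}\rangle=-1$, and
\[
d(q,y_k(t,s))\le a+d(x_j(t),y_k(t,s))=a+1-s+O(s^2).
\]
Likewise a near vertex $k$ has $\langle\xi_k,e_{ki}\rangle=-1$, and
\[
d(q,y_k(t,s))\ge a+1-d(x_i(t),y_k(t,s))=a+s+O(s^2).
\]
All the other required inequalities are strict at $s=0$, uniformly on $I$. So it suffices to decrease $s_0$.
\end{proof}

Since $\OPT$ is an infimum over reconstructors, we need a uniform gap. We claim that for all $T$ and $U\in\cU$ there are a finite set $F\subseteq U$ and $\beta>0$ such that, whenever $F$ is feasible, the responder can answer $T$ more queries and end with $r(\Phi)\ge r_*+\beta$.

For $T=0$, take a fine net of $U$. For the inductive step, apply the claim for $T-1$ to each $U_q$, obtaining $F_q$ and $\beta_q$. The set $F_q$ is finite and the inequality defining $U_q$ is strict. So the answer chosen for $q$ keeps $F_q$ feasible for every query in some neighborhood of $q$. Finitely many such neighborhoods cover $M$. Let $F$ be the union of the corresponding sets $F_q$, and $\beta$ the least of the corresponding $\beta_q$.

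Taking $U=M$ shows that $M$ is not $(0,\delta)$-pseudo-finite.

\subsection{Upper bound via induction on the dimension}

Assume now that $M$ is analytic and has no concealed motion. The value of $D$ is fixed, and constants may depend on it.

Embed $M$ analytically in a Euclidean space \cite{Mor}. A set or map is \emph{definable} if it is globally subanalytic. We use the following standard facts \cite{vdD,DM}.
\begin{enumerate}
\item[(F1)] Sets described by first-order formulas in definable data are definable. From a definable family of nonempty sets one can choose points definably. Given finitely many definable subsets and maps, a definable set has a finite partition into $C^1$ cells, compatible with the subsets, on each of which the maps are $C^1$. Each cell is the image of an open cube under a definable $C^1$ embedding.
\item[(F2)] A nonempty definable set $X$ has $\dim(\overline X\setminus X)<\dim X$. The union of a definable $l$-dimensional family of sets of dimension at most $k$ has dimension at most $k+l$. A definable subset of $\RR^m$ has empty interior if and only if its dimension is less than $m$, and then it has measure zero. Definable sets of dimension $0$ are finite.
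\item[(F3)] (\L ojasiewicz inequality.) Let $X'\subseteq X$ be nonempty compact definable sets of simplices, and let $\lambda\colon X\setminus X'\to(0,\infty)$ be continuous and definable. Then $\lambda\ge\gamma\bar\rho(\cdot,X')^k$ for some $\gamma\in(0,1]$ and some integer $k\ge1$.
\end{enumerate}
The distance is definable, since $\dist(p,q)=\min\{|v|:\exp_pv=q\}$ and only bounded $v$ are needed. Hence so are $\rho$, the radius of a simplex, $\cE$ and $\Ext$.

The first step passes from curves to open sets.

\begin{lemma}\label{lem:pin}
Let $Y\subseteq\Ext$ be the image of an open cube of dimension $m\ge1$ under a definable $C^1$ embedding. There are $q\in M$, a pair $(i,j)$, and a nonempty open subset of $Y$ on which $q$ is aligned with $(i,j)$ and $z\mapsto d(q,z_i)$ is $C^1$ with nowhere vanishing differential.
\end{lemma}

\begin{proof}
Identify $Y$ with the cube, and suppose that the claim fails. Let $A=A(q,i,j)$ be the set of $z\in Y$ at which $q$ is aligned with $(i,j)$, and let $B(q,i,j)=A\setminus\operatorname{int}A$. Then $\dim B(q,i,j)<m$. Partition $\operatorname{int}A$ into cells on which $d(q,z_i)$ is $C^1$. By assumption, this function is constant on each open cell. By continuity, it takes finitely many values on $\operatorname{int}A$.

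Fix $(i,j)$. The tuples of $n+1$ points that lie in a common set $B(q,i,j)$, for some $q\in M$, form a set of dimension at most
\[
n+(n+1)(m-1)<(n+1)m .
\]
A polynomial curve in $\RR^m$ of degree at most $n$ corresponds, by a linear isomorphism, to its values at any $n+1$ distinct times. So for almost every such curve, no set $B(q,i,j)$ contains its values at $n+1$ distinct rational times. Choose such a curve $z(t)$, $0<t<1$, close to a short straight segment in the cube, so that it is a motion.

An infinite definable subset of $\RR$ contains an interval. Hence $z(t)$ lies in each $B(q,i,j)$ for only finitely many $t$. If $z(t)\in A(q,i,j)$ throughout a subinterval, then $d(q,z_i(t))$ takes finitely many values there, and so is constant. The motion is therefore concealed, a contradiction.
\end{proof}

Given queries $q_l$ and real answers $\hat d_l$, define the \emph{violation} of a simplex by
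\[
\viol(z)=\max_{l,i}\bigl(|d(q_l,z_i)-\hat d_l|-\tfrac12\bigr)_+ .
\]
If $y$ is feasible, then $\viol(z)\le\rho(y,z)$.

Let $Z\subseteq\Ext$ be compact and definable, of dimension $m\ge1$. For $\lambda\in(0,1]$, say that $Z$ is \emph{$\lambda$-readable} at $v\in Z$ if some strategy makes $m$ queries and then, whatever the answers, outputs $\hat z\in\Ext$ such that
\[
\lambda\,\rho(z,\hat z)\le\viol(z)\qquad\text{for all $z\in Z$ with }\rho(z,v)\le\lambda .
\]
This is a first-order condition on $(v,\lambda)$, with quantifiers $\exists q_1\forall\hat d_1\cdots\exists q_m\forall\hat d_m\exists\hat z\,\forall z$. It is preserved when $\lambda$ decreases.

\begin{lemma}\label{lem:read}
There are a nonempty compact definable $Z'\subseteq Z$ with $\dim Z'<m$, a constant $\gamma\in(0,1]$ and an integer $k\ge1$, such that $Z$ is $\gamma\bar\rho(v,Z')^k$-readable at every $v\in Z\setminus Z'$.
\end{lemma}

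\begin{proof}
Call $v$ \emph{good} if $Z$ is $\lambda$-readable at $v$ for some $\lambda$. We first show that every $m$-dimensional cell that is open in $Z$ contains a good point.

\emph{Coordinates.} On a smaller open set, we construct definable $C^1$ coordinates $f_1,\dots,f_m$, definable $C^1$ maps $q_l$, and pairs $(i_l,j_l)$ with the following property. For each $z$, the point $q=q_l(f_1(z),\dots,f_{l-1}(z))$ satisfies
\begin{equation}\label{eq:coord}
d(q,z_{i_l})=f_l(z),\qquad d(q,z_{j_l})=f_l(z)-1 .
\end{equation}
Suppose that $s=(f_1,\dots,f_{l-1})$ has been constructed and is part of a definable $C^1$ coordinate system $(s,t)$ on a cube. Apply Lemma~\ref{lem:pin} to each slice on which $s$ is constant. Choose, definably in $s$, the point $q_l(s)$, the pair, and a ball of values of $t$ on which the conclusion of that lemma holds. On a smaller open set of values of $s$, the pair is constant, and $q_l$ and the center and radius of the ball are $C^1$. So the conclusion holds at all points of a smaller cube.

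Define $f_l$ by \eqref{eq:coord}, and shrink again so that $f_l$ is $C^1$. Its differential in $t$ is nonzero. It can therefore replace one of the $t$-coordinates on a smaller open set. This completes the construction.

\emph{Reading the coordinates.} Take a closed box $\prod_lI_l$ in the range of $(f_1,\dots,f_m)$, and let $v$ correspond to its center. In round $l$, query $q_l(\hat s_1,\dots,\hat s_{l-1})$, and let $\hat s_l$ be the point of $I_l$ nearest to $\hat d_l+\frac12$. Output the simplex $\hat z$ with coordinates $\hat s$.

Let $z$ have coordinates in the box. The maps $q_l$ are Lipschitz there. The first equation in \eqref{eq:coord} bounds $f_l(z)-\hat d_l-\frac12$ from above, and the second bounds it from below. They give
\[
|f_l(z)-\hat s_l|\le\viol(z)+O\Bigl(\sum_{l'<l}|f_{l'}(z)-\hat s_{l'}|\Bigr).
\]
By induction on $l$, we get $\rho(z,\hat z)=O(\viol(z))$. So $v$ is good.

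\emph{Uniformity.} By (F1) and (F2), an $m$-dimensional definable subset of $Z$ contains an $m$-dimensional cell that is open in $Z$. So the points that are not good form a set of dimension less than $m$. Choose a valid $\lambda(v)$ definably at the good points. Partition $Z$ into cells so that every $m$-dimensional cell consists of good points and $\lambda$ is continuous on it. Let $Z'$ be the closure of the union of the cells of smaller dimension, the frontiers of the $m$-dimensional cells, and one arbitrary point of $Z$. Then $\dim Z'<m$, and $\lambda$ is continuous on $Z\setminus Z'$. Apply (F3).
\end{proof}

We can now extend anchoring from a single simplex to a definable set of them.

\begin{proposition}\label{prop:track}
For every nonempty compact definable $Z\subseteq\Ext$ there is a constant $L$ such that, after the opening, a bounded number of queries ensures $b\le L\bar\rho(\cW,Z)$.
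\end{proposition}

\begin{proof}
We use induction on $\dim Z$. If $Z$ is finite, anchor at each of its members. Otherwise take $Z',\gamma,k$ from Lemma~\ref{lem:read}. By the inductive hypothesis and Lemma~\ref{lem:finish}(a), a bounded number of queries ensures
\[
b\le\lambda/8,\qquad\text{where}\quad\omega=\bar\rho(\cW,Z')\quad\text{and}\quad\lambda=\gamma(\omega/2)^k .
\]
Fix these values of $\omega$ and $\lambda$. If $\omega=0$, then $b=0$ and we are done. Otherwise pick $y\in\cW$ and a nearest point $v\in Z$. If $\rho(y,v)>\lambda/4$, then $\bar\rho(\cW,Z)\ge\lambda/8\ge b$, and we are done again.

In the remaining case $\bar\rho(v,Z')\ge\omega-\lambda/4\ge\omega/2$, so $Z$ is $\lambda$-readable at $v$. Run the corresponding strategy and anchor at its output $\hat z$. Let $\cW'$ and $b'$ be the resulting set and diameter, and let $\theta=\rho(\cW',Z)$ be attained at $y'\in\cW'$ and $z\in Z$.

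We have $\theta\le\rho(y',v)\le3\lambda/8$, so $\rho(z,v)\le\lambda$. Since $y'$ is feasible, $\viol(z)\le\theta$. Therefore $\rho(y',\hat z)\le\theta+\theta/\lambda\le2\theta/\lambda$, and Lemma~\ref{lem:anchor} gives $b'\le4C\theta/\lambda$. We also have $b'\le\lambda$. Multiplying these two bounds eliminates $\lambda$:
\[
(b')^2\le4C\theta .
\]
One more squaring makes the diameter at most $4CC_1\theta$, as required.
\end{proof}

Apply Proposition~\ref{prop:track} to $Z=\Ext$. By (F3), applied to $r_*-r$ on $\cE\setminus\Ext$, the hypothesis of Lemma~\ref{lem:finish}(b) holds for some $\gamma$ and $k$. So the reconstructor wins after a bounded number of queries. \qed

\appendix
\section{Technical Results}

This appendix uses the original, unscaled metric.

\subsection{Nondegenerate metrics are open and dense}\label{app:generic}

On a compact manifold, having only nondegenerate global maxima is a $C^2$-open condition. Moreover, each global maximum of a small perturbation is close to a global maximum of the original function. Applying this first to $\Scal$ and then to $P$ proves openness.

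For density, we replace the metric $g$ by $e^{2\psi}g$ in two steps.

\paragraph{Step I: the scalar curvature.}
The linearization of the scalar curvature at $\psi=0$ is $-2\psi\Scal-2(n-1)\Delta\psi$. Its differential at a given point can be prescribed freely through the $3$-jet of $\psi$. Let $\psi$ range over a finite-dimensional space that realizes all $3$-jets at every point. By parametric transversality, the scalar curvature is a Morse function for almost every small $\psi$ in this space. So we may assume condition (i) of Definition~\ref{def:nondeg}.

\paragraph{Step II: the orientation.}
Let $p$ be one of the finitely many global maxima, and let $H$ be a small harmonic cubic form in normal coordinates at $p$. Take $\psi=H$ if $n\ge3$, and $\psi=|\xi|^2H$ if $n=2$, multiplied by a fixed cutoff near $p$. The $2$-jet of $\Scal$ at $p$ does not change. So for small $H$ the global maxima stay the same and remain nondegenerate.

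By the conformal change formulas, $\Ric$ changes by $-(n-2)\nabla^2H+O(|\xi|^2)$ if $n\ge3$, and $K$ changes by $-16H+O(|\xi|^4)$ if $n=2$. In both cases $P$ changes, on the frames at $p$, by a fixed nonzero multiple of $S_H(u)=\sum_iH(uw_i)$. By parametric transversality, it suffices to show that the differentials of the functions $S_H$ span each cotangent space of $O(n)$. Then $P$ becomes a Morse function for almost every $H$.

Every cubic form is a harmonic one plus $|\xi|^2$ times a linear form, and the second summand contributes nothing to $S_H$. So we may use all cubic forms. By rotation, we may take $u=I$. Suppose that every $dS_H$ vanishes on a skew-symmetric matrix $B$. Then $e^{tB}$ preserves the tensor $\sum_iw_i^{\otimes3}$, and hence the function $\sum_i\langle w_i,\xi\rangle^3$.

By Lagrange multipliers, the critical points of this function on the unit sphere are those at which the numbers $\langle w_i,\xi\rangle$ take exactly two values. They form a finite set containing each $w_i/J$. So $e^{tB}$ fixes every $w_i$, and $B=0$. \qed

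\subsection{Examples}\label{app:examples}

Let $X$ be a nonzero Killing field with flow $\phi_t$, and let $x$ be extremal. An isometry that fixes all vertices of $x$ is the identity, so $\phi_t(x)$ is a motion.

\begin{lemma}\label{lem:killing}
If this motion is not concealed, then $X$ is everywhere tangent to the geodesic through some edge of $x$.
\end{lemma}

\begin{proof}
Let $q$ and $(i,j)$ violate concealment on a subinterval, and let $c$ be the unit-speed geodesic from $x_i$ through $x_j$. Alignment gives $\phi_{-t}(q)=c(s(t))$, where $s(t)=\dist(q,\phi_t(x_i))$ is continuous and not constant. So $X$ is tangent to $c$ along an arc. The normal component of $X$ along $c$ is a Jacobi field, and hence vanishes identically.
\end{proof}

\begin{proof}[Proof of Example~\ref{ex:hom}]
On a homogeneous manifold, the Killing fields span every tangent space. Since $n\ge2$, those tangent to a given edge form a proper subspace. A Killing field outside these finitely many subspaces generates a concealed motion.
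\end{proof}

\begin{proof}[Proof of Example~\ref{ex:torus}]
As $t\to0$, the metric tends smoothly to the flat one, and $K/t$ tends smoothly to $\cos x+\cos y+\frac1{10}\sin^3x$. Since $1-\cos x\ge\frac12\sin^2x$, this function has a unique global maximum, at the origin, and it is nondegenerate. The third derivative there is the cubic form $\frac35v_1^3$. Its sum over the vertices of a rotating regular triangle is a nonzero multiple of $\cos3\vartheta$, where $\vartheta$ is the polar angle of a vertex. These maxima are nondegenerate, and both properties persist for small $t>0$.
\end{proof}

\begin{proof}[Proof of Example~\ref{ex:rev}]
Consider the metrics $dy^2+f(y)^2d\varphi^2$ on $(\RR/2\pi\mathbb Z)^2$, which have $K=-f''/f$. For $f=2+\cos y$, the function $K(y)$ has a unique global maximum, at $y=0$, and it is nondegenerate. By adding small trigonometric polynomials with prescribed $5$-jets at $0$, we obtain a smooth family $f_s$, for small $s\ge0$, that retains this property and satisfies
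\[
K_0'''(0)>0,\qquad f_s'(0)=-s,\qquad f_s''(0)=-1 .
\]
The only parallel near $y=0$ that is a geodesic lies at the zero $y_s=-s+O(s^2)$ of $f_s'$.

For $s=0$ and $y=0$ we have $Q_p(v)=K_0'''(0)v_y^3$. So $P$ has six nondegenerate maxima, namely the frames in which a vertex points in the direction of increasing $y$. They differ only by relabeling. Apply the proof of Lemma~\ref{lem:rigid} to $\cF$ modulo rotations in $\varphi$, with $y$ in place of $p$. It shows that for $D\le D_0$ the extremal triangle is unique up to rotation and relabeling. Its frame is based at height $O(D^2)$, because $\sigma_D=\sigma_0+O(D^2)$. The estimates here and in Sections~\ref{sec:basic} and~\ref{sec:calculus} are uniform in the smooth family, so $D_0$ and the threshold in Theorem~\ref{thm:analytic} can be taken independent of small $s$.

By uniqueness, the extremal triangle is symmetric under reflection in a meridian. Its two lower vertices therefore have a common height $h(D)=-D/(2\sqrt3)+O(D^2)$, which is continuous in $D$. Every motion is a reparametrized rotation. If $h(D)\ne y_s$, no edge lies on a parallel, and the rotation is concealed by Lemma~\ref{lem:killing}. If $h(D)=y_s$, the lower edge slides along a geodesic, and a point slightly ahead on that geodesic shows that no motion is concealed.

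By Theorem~\ref{thm:analytic}, for $D\le D_0$ the torus is $(0,D/2)$-pseudo-finite exactly when $h(D)=y_s$. Fix $s>0$ so small that $h(D_0)<y_s<0$. Since $h(D)\to0$ as $D\to0$, equality holds for some $D<D_0$ and fails for all sufficiently small $D$.
\end{proof}

\end{document}
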